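# A COMPUTATIONAL BARRIER TO THE ESTIMATION OF MIXTURE COMPLEXITY UNDER THE EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

> Estimators of the number of components in a normal mixture commonly compare the best fit having $m$ components with the best fit having $m+1$. This article studies the cost of that comparison for univariate data, when means and variances are unrestricted and $m$ may grow with the sample size $n$. With unlimited computing time, $m$ can be estimated consistently, uniformly over the mixtures whose squared Hellinger distance from all smaller mixtures is at least $m\ln^3n/n$. We prove that, under the randomized exponential time hypothesis, no polynomial-time estimator does this. Nor can a polynomial-time procedure that is told $m$ fit an $m$-component mixture at the rate $m/n$ up to logarithms. Under the same hypothesis we prove the conjecture of Liu, Li and Moitra that robust proper learning and robust model selection are computationally hard for univariate normal mixtures.

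*AMS subject classifications.* Primary 62G05, 68Q17; secondary 62G07.

*Key words and phrases.* Finite mixture model, number of components, proper learning, computational lower bound.

## 1. Introduction.

Write $\phi(x;\mu,\sigma^2)$ for the normal density and $\mathscr F_m$ for the family of densities

$$f(x)=\sum_{t=1}^m\pi_t\,\phi(x;\mu_t,\sigma_t^2),\qquad \pi_t\ge0,\quad \sum_t\pi_t=1.$$

The complexity of a finite mixture $g$ is $m(g)=\min\{m:g\in\mathscr F_m\}$. James, Priebe and Marchette (2001) proposed to estimate it by projecting a kernel estimate onto smoothed versions of $\mathscr F_1,\mathscr F_2,\ldots$ until one more component no longer helps. Each projection is a nonconvex optimization, and the theory takes its global solution as given. We ask whether a fast procedure can do as well as one that is allowed such optimizations.

Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. A sample of size $n$ cannot reveal $m(g)$ if $nH^2(g,\mathscr F_{m(g)-1})$ is small. We therefore consider the finite mixtures in

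$$\mathscr G_n(a)=\{g:\ nH^2(g,\mathscr F_{m(g)-1})\ge a\,m(g)\},$$

a class which by convention contains $\mathscr F_1$. There is a simple estimator with

$$\inf_{g\in\mathscr G_n(\ln^3n)}\Pr{}_g\{\hat m_n=m(g)\}\to1. \tag{1}$$

Our main result is that, under the randomized exponential time hypothesis, no polynomial-time estimator satisfies (1), even if $\ln^3n$ is replaced by any other power of $\ln n$. Here the model is correct, and the observations are independent and one-dimensional. The hard mixtures have $n^{o(1)}$ components with unequal variances.

Consistency at a fixed mixture has a substantial literature; see Henna (1985), Keribin (2000) and Gassiat and van Handel (2013). Uniform guarantees are more recent. Gassiat and Naulet (2026) obtain them with a computable spectral estimator, for separated components with a known common covariance. The computational lower bounds known to us require growing dimension [see, e.g., Diakonikolas, Kane and Stewart (2017); Tosh and Dasgupta (2018); Bruna, Regev, Song and Tang (2021)]. On the line, the density can be estimated at a nearly optimal Hellinger rate in nearly linear time, provided the estimate need not be an $m$-component mixture [Compton and Li (2026)]. Li and Schmidt (2017) return such a mixture, in time exponential in a power of $m$. For a density within $\varepsilon$ of $\mathscr F_m$, Liu, Li and Moitra (2022) give polynomial-time algorithms for fitting and model selection which lose polylogarithmic factors in both $\varepsilon$ and $m$. They conjecture that both problems are hard if the number of components may not be relaxed. We prove this under the same hypothesis, even when $m^{0.99}$ extra components are allowed.

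The proof has two parts. First, we encode a Boolean formula in the problem of interpolating finitely many values by few normal curves. Second, we add a fine comb of narrow components, whose weights absorb any smooth discrepancy away from the interpolation nodes. A count of sign changes shows that every good approximation must pay for the whole comb.

Section 2 collects preliminaries. Section 3 gives an estimator satisfying (1). The main results are in Section 4, and the two parts of the construction occupy Sections 5 and 6. Section 7 describes what remains open.

## 2. Preliminaries.

A *bump* is a positive multiple of a normal density, that is, a function $e^q$ with $q$ a strictly concave quadratic. We use $H$ for arbitrary nonnegative integrable functions. For densities, let $\math rm{KL}(g,f)=\int g\ln(g/f)$. Then

$$H^2(g,f)\le\min\{\|g-f\|_1,\ \mathrm{KL}(g,f)\}. \tag{2}$$

For any set $W$, the Cauchy–Schwarz inequality gives

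$$\int_W|f-g|\le H(f,g)\Big\{H(f,g)+2\Big(\int_Wg\Big)^{1/2}\Big\}. \tag{3}$$

Our only unproved assumption is the randomized exponential time hypothesis [Impagliazzo and Paturi (2001); Dell et al. (2014)].

**(ETH)** *For some $c>0$, no randomized algorithm decides satisfiability of 3-CNF formulas in $v$ variables in time $2^{cv}$ with error probability at most $1/3$.*

Algorithms may be randomized, and they read observations digit by digit. For the explicit mixtures below, the digits that an algorithm reads can be simulated with negligible error and polynomial overhead. Distances between explicit mixtures can be estimated within $\varepsilon$ from $O(\varepsilon^{-2})$ simulated draws, because

$$H^2(g,f)=2-2E_g\sqrt{f/g},\qquad \|g-f\|_1=2E_g(1-f/g)_+, \tag{4}$$

and both integrands have second moment at most one.

We count sign changes by a device of Kalai, Moitra and Valiant (2010). For a finite real combination $F=\sum_jc_j\phi(\cdot\,;\mu_j,\sigma_j^2)$ and $t\ge0$, put

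$$F_t=\sum_{j:\sigma_j^2\ge t}c_j\,\phi(\cdot\,;\mu_j,\sigma_j^2-t), \tag{5}$$

where variance zero means a point mass. As $t$ decreases, $F_t$ evolves by normal convolution and by insertion of point masses. Normal convolution does not increase the number of sign changes of a finite signed measure [Karlin (1968), Chapter 5, Theorem 3.1]. An insertion increases it by at most two. In particular, a combination of $m$ terms has at most $2m$ sign changes.

## 3. Estimation procedure.

Let $P_n$ be the empirical measure, and write $P_f(I)=\int_If$. Choose $\hat f_n$ to be a mixture of least complexity among those with rational parameters that satisfy

$$\big|\sqrt{P_f(I)}-\sqrt{P_n(I)}\big|\le2\sqrt{\ln n/n}\quad\text{for every interval }I. \tag{6}$$

If there is none, take the standard normal density. Put $\hat m_n=m(\hat f_n)$. Taking the simplest member of a confidence set follows Donoho (1988). Controlling Hellinger distance through interval probabilities is the approach of Compton and Li (2026). The next theorem serves only as a benchmark.

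**THEOREM 1.** *There is an absolute constant $C$ such that, for all large $n$ and every finite normal mixture $g$, with probability at least $1-2/n$,*

$$\hat m_n\le m(g)\qquad\text{and}\qquad H^2(g,\hat f_n)\le C\,m(g)\ln^2n/n.$$

*Consequently (1) holds.*

PROOF. By Chernoff's bound and (2), $|\sqrt{P_n(I)}-\sqrt{P_g(I)}|\ge c$ has probability at most $2e^{-nc^2}$ for fixed $I$. Apply this with $c^2=3\ln n/n$ to the intervals whose endpoints are $j/n$ quantiles. With probability at least $1-2/n$, the discrepancy is then at most $c+\sqrt{2/n}$ for every interval. On this event a rational approximation of $g$ satisfies (6), so $\hat m_n\le m(g)$.

Let $f=\hat f_n$. Classify points by the sign of $f-g$ and by the range $[2^{-j-1},2^{-j}]$ containing $|\sqrt f-\sqrt g|/\max(\sqrt f,\sqrt g)$. Points where this ratio is at most $n^{-1/2}$ contribute at most $2/n$ to $H^2$. Each function $f-c'g$ has at most $4m(g)$ sign changes, so the remaining classes consist of $O(m(g)\ln n)$ intervals. On such an interval $I$,

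$$\int_I(\sqrt f-\sqrt g)^2\le4^{-j}\max\{P_f(I),P_g(I)\}\le4\big(\sqrt{P_f(I)}-\sqrt{P_g(I)}\big)^2\le64\ln n/n.$$

Summation gives the bound. For $g\in\mathscr G_n(\ln^3n)$ and large $n$, it excludes $\hat m_n<m(g)$. □

## 4. Main results.

Fix a rational $\gamma\in(0,1/2)$ and put

$$T(x)=\exp\{(\ln x)^{3/2-\gamma}\},\qquad a(x)=\exp\{(\ln x)^{1-\gamma}\}.$$

Thus $T$ grows faster than every polynomial, and $a$ grows faster than every power of the logarithm. All our lower bounds come from the following reduction, which is proved in Sections 5 and 6. Asymptotic statements about it refer to $v\to\infty$, uniformly over formulas.

**LEMMA 1.** *From a 3-CNF formula in $v$ variables one can compute, in time $2^{o(v)}$, an integer $k$, a rational $\varepsilon$, and a mixture $g\in\mathscr F_{k+1}$ with rational parameters of $O(\ln^3k)$ bits, such that*

$$\ln k=v^{2/3+o(1)},\qquad \ln(1/\varepsilon)=(3+o(1))\ln k\,(\ln\ln k)^4, \tag{7}$$

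*and the following hold.*

(i) *If the formula is satisfiable, some $\tilde g\in\mathscr F_k$ has*

$$H^2(g,\tilde g)\le\varepsilon k^{-2+o(1)},\qquad \|g-\tilde g\|_1+\mathrm{KL}(g,\tilde g)\le\varepsilon k^{-1+o(1)}.$$

(ii) *For $2\le j\le k+1$, every sum $f$ of $k+1-j$ bumps has $H^2(g,f)\ge j\varepsilon$. If the formula is unsatisfiable, this also holds for $j=1$.*

*The components of $g$ and $\tilde g$ have means in $[-k,k]$ and standard deviations in $[2,k]$.*

**THEOREM 2.** *Assume (ETH). No algorithm that receives $n$ independent observations from $g$ and runs in time $T(n)$ does either of the following with probability at least $2/3$, for all large $n$ and all $g\in\mathscr G_n(a(n))$:*

(a) *return $m(g)$;*

(b) *given $m=m(g)$, return $\hat f\in\mathscr F_m$ with $H^2(g,\hat f)\le m\,a(n)/n$.*

PROOF. Apply Lemma 1 and take $n=\lceil k^{3/2}/\varepsilon\rceil$. By (7), $a(n)=k^{o(1)}$ and $T(n)=2^{o(v)}$. Run the supposed algorithm on a simulated sample from $g$, stopping it after time $T(n)$.

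If the formula is unsatisfiable, (ii) shows that $m(g)=k+1$ and $g\in\mathscr G_n(a(n))$. If it is satisfiable, (i) and (ii) give $H^2(\tilde g,\mathscr F_{k-1})\ge\varepsilon$, so $m(\tilde g)=k$ and $\tilde g\in\mathscr G_n(a(n))$. In that case also

$$nH^2(g,\tilde g)\le k^{-1/2+o(1)}\to0,$$

so the simulated sample is within $o(1)$ in total variation of a sample from $\tilde g$.

An algorithm as in (a) therefore decides satisfiability with probability at least $2/3-o(1)$. For (b), supply the value $m=k$. In the satisfiable case the output has $H^2(g,\hat f)=o(\varepsilon)$ with probability at least $2/3-o(1)$. In the other case every member of $\mathscr F_k$ has $H^2\ge\varepsilon$. The two outcomes can be distinguished by (4). After a bounded number of repetitions, either procedure contradicts (ETH). □

For approximate fit, even complete knowledge of $g$ does not help. In the next theorem the input consists of $k$, $\varepsilon$ and the parameters of $g$, each written with a number of bits polylogarithmic in $k/\varepsilon$.

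**THEOREM 3.** *Assume (ETH), and let $d$ be $H^2$, the $L_1$ distance or* KL. *No algorithm does either of the following with probability at least $2/3$:*

(a) *in time $T(k/\varepsilon)$, for $g\in\mathscr F_{k+1}$, distinguish*

$$d(g,\mathscr F_k)\le\varepsilon\qquad\text{from}\qquad d(g,\mathscr F_k)\ge k^{1-\gamma}\varepsilon;$$

(b) *in time $T(k)$, for $g\in\mathscr F_{2k}$ and $\varepsilon\ge k^{-\gamma}$, distinguish*

$$d(g,\mathscr F_k)\le\varepsilon\qquad\text{from}\qquad d(g,\mathscr F_{k+\lfloor k^{1-\gamma}\rfloor})\ge a(k)\,\varepsilon.$$

PROOF. Let $k,\varepsilon,g$ be as in Lemma 1. Part (a) follows from that lemma and (2), on taking a tolerance just below $\varepsilon k^{\gamma-1}$.

For (b), put $M=\lceil\varepsilon^{-2/\gamma}\rceil$, $g_j=M^{-1}g(\cdot-jM^4)$ and $g'=\sum_{j=1}^Mg_j$. Take $k'=Mk$ and $\varepsilon'=\varepsilon/\lceil\sqrt k\rceil$. By (7),

$$\varepsilon'\ge(k')^{-\gamma},\qquad (k')^{1-\gamma}\le M/2,\qquad a(k')=k^{o(1)},\qquad T(k')=2^{o(v)}.$$

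In the satisfiable case, joint convexity of $d$ gives $d(g',\mathscr F_{k'})\le\varepsilon'$.

In the unsatisfiable case, let $f$ be a mixture of at most $k'+M/2$ components. Assign each component to the point $jM^4$ nearest its mean. Let $f_j$ be the sum of the $k_j$ components assigned to $jM^4$. A normal density is at most $1/u$ at distance $u$ from its mean, so $f-f_j\le4M^{-4}$ within $M^4/4$ of $jM^4$. Also $\int x^2g\le2k^2$, whence $\int\sqrt g=O(k)$. Using Cauchy–Schwarz and Chebyshev outside this range, we obtain $\int\sqrt{(f-f_j)g_j}=O(k/M^2)$. Subadditivity of the square root and (ii) now give

$$H^2(g',f)\ge\sum_jH^2(g_j,f_j)-O(k/M)\ge\frac\varepsilon M\sum_j(k+1-k_j)-o(\varepsilon)\ge\varepsilon/3.$$

This exceeds $a(k')\varepsilon'$. □

The conjecture of Liu, Li and Moitra (2022) follows in a strengthened form.

**COROLLARY 1.** *Assume (ETH) and fix $C>0$. No algorithm with access to independent draws from $g$, and with running time polynomial in $k/\varepsilon$, does either of the following with probability at least $2/3$:*

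(a) *whenever $g$ is within $L_1$ distance $\varepsilon$ of $\mathscr F_k$, return a mixture of at most $k+k^{1-\gamma}$ components within $\varepsilon\ln^C(k/\varepsilon)$ of $g$;*

(b) *distinguish such $g$ from densities farther than $\varepsilon\ln^C(k/\varepsilon)$ from every mixture of at most $k+k^{1-\gamma}$ components.*

PROOF. Simulate the draws and apply Theorem 3(b). For (a), check the output by (4). □

Since all standard deviations in Lemma 1 are at least 2, both $g$ and $\tilde g$ are convolutions of normal mixtures with a normal kernel of any bandwidth $h\le1$. Theorem 3(a) thus also covers the population version of the smoothed Kullback–Leibler projection of James, Priebe and Marchette (2001).

## 5. Interpolation by bumps.

Fix a formula in $v$ variables with no repeated clause, and put

$$B=\lceil(v+1)^{1/3}\rceil,\quad N=2^{B^2},\quad P=\lceil B^2\ln^2B\rceil,\quad \beta=e^{-P/100},\quad \eta=e^{-P/16}.$$

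Throughout, $v$ is large and implied constants are absolute. Note that $\exp\{O(B^2\ln B)\}=e^{o(P)}$. The construction stores $B^3$ bits in $B$ overlapping bumps, while all its lengths and accuracies lie between $e^{-O(P)}$ and $e^{O(P)}$.

**LEMMA 2.** *One can construct a set $X$ of $e^{o(P)}$ nodes, an integer $r=e^{o(P)}$, and a sum $f^*$ of $r+1$ bumps, with the following properties.*

(a) *The nodes lie in $[0,e^P]$ and are at least $e^{-2P}$ apart, and $e^{-P}\le f^*\le2$ on $X$.*

(b) *If a sum of at most $r$ bumps is within $e^{-3P}$ of $f^*$ on $X$, then it has exactly $r$ terms and the formula is satisfiable.*

(c) *If the formula is satisfiable, some sum $\tilde f$ of $r$ bumps equals $f^*$ on $X$.*

*The bumps in $f^*$ and $\tilde f$ have heights at most $e^P$, means in $[0,e^P]$ and standard deviations in $[e^{-2P},e^P]$. Any number of digits of $X$ and of the parameters of $f^*$ can be computed in time polynomial in that number and in $e^P$.*

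### 5.1. *Linear forms.*

Introduce a new variable, append its negation to every clause, and add the clause consisting of that variable alone. Satisfiability is unchanged, and the all-false assignment violates only the last clause. Pad to $B^3$ variables. Encode them in $B$ blocks as integers $z_1,\ldots,z_B\in\{0,\ldots,N-1\}$.

For each block take the form $z_i$, with allowed values $0,\ldots,N-1$. For each clause, meeting the blocks $i_0,\ldots,i_l$ with $l\le3$, take the form $\sum_jN^jz_{i_j}$. Its allowed values are those it takes when the clause is true. This gives forms $\ell_1,\ldots,\ell_Q$ with $Q\le9B^9$.

Put $\rho=N^{-4}$. A multiple $b$ of $\rho$ in $[-N^5,N^5]$ is *forbidden* for $\ell_c$ if it is not allowed. We have three facts.

- **(F1)** A satisfying assignment $z$ has $|\ell_c(z)-b|\ge\rho$ for all $c$ and all $b$ forbidden for $\ell_c$.
- **(F2)** If some $z\in[-20N,20N]^B$ has $|\ell_c(z)-b|>\rho/2$ for all such $c,b$, then the formula is satisfiable.
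- **(F3)** Zero is forbidden for exactly one form.

For (F2), each $\ell_c(z)$ is within $\rho/2$ of an allowed integer. Rounding $z$ changes $\ell_c(z)$ by at most $2N^3\rho$, so the rounded vector gives allowed values exactly.

### 5.2. *Carriers.*

An *element* consists of an interval with affine coordinate $\xi\in[-1,1]$, a reference bump $e^{q^0}$, and one or two interior points called *pins*. The reference bump equals 1 at $\xi=0$, so it is determined by its two *end values* at $\xi=\pm1$.

For an element with two pins, let $p$ be the quadratic in $\xi$ that vanishes at the pins and has $p(-1)=1$. For any quadratic $q$ write $\tau=q(-1)-q^0(-1)$. If $q=q^0+O(\eta)$ at the pins, then

$$q=q^0+\tau p+O(\eta),\qquad |\xi|\le2. \tag{8}$$

We use the pin sets $\{-\frac13,\frac13\}$, $\{0,\frac13\}$ and $\{-\frac13,0\}$. They give $p(1)=1$, $\frac12$ and $2$, respectively.

For $i=1,\ldots,B$, *carrier* $i$ is the element on $[0,2\cdot4^i]$ with pins $\pm\frac13$ and both end values $e^{-P}$. Thus $\xi_i=4^{-i}x-1$, $q^0=-P\xi_i^2$ and $p(\xi)=(9\xi^2-1)/8$. Its parameter $\tau_i$ will represent $\beta z_i$. To first order, carrier parameters $t\in\mathbb R^B$ change the sum of the carriers by $e^{-P}\Delta_t$, where

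$$\Delta_t(x)=e^P\sum_it_i\,p(\xi_i)\,e^{-P\xi_i^2}.$$

Set

$$\zeta=B^{-30B},\qquad \omega=\zeta^{2B},\qquad \delta=\zeta/(2P),\qquad x_{c,j}=(20Bc+j)\delta,$$

for $1\le c\le Q$ and $0\le j\le B$. The next lemma expresses each form as an alternating sum at these points.

**LEMMA 3.** *For each $c$ there are $\lambda_0,\ldots,\lambda_B$, with $\lambda_B=1$ and $|\lambda_j-\binom Bj|\le\frac12$, such that*

$$\sum_{j=0}^B(-1)^{B-j}\lambda_j\Delta_t(x_{c,j})=\omega\,\ell_c(t)\qquad\text{for all }t.$$

PROOF. We have $\Delta_t(x)=\sum_it_i\psi(2Px/4^i)$, where

$$\psi(y)=e^y\chi(y)=\sum_la_ly^l,\qquad \chi(y)=\Big(1-\frac{9y}{8P}+\frac{9y^2}{32P^2}\Big)e^{-y^2/(4P)}.$$

Since $B^2=o(P)$, the Taylor coefficients of $\chi$ satisfy $\sum_{l\ge1}|\chi_l|B^l=o(1)$. Hence $\sum_l|a_l|\le3$, and $a_l\ge1/(2\,l!)$ for $l<B$.

Put $s_l=\sum_it_i4^{-il}$ and $\bar s=\max_{0\le l<B}|s_l|$. The sequence $s_l$ obeys the recurrence with characteristic roots $4^{-i}$. The absolute coefficients of that recurrence sum to $\prod_i(1+4^{-i})-1<1$, so $|s_l|\le\bar s$ for all $l$. Lagrange interpolation at the points $4^{-i}$ gives

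$$\max_i|t_i|\le2\cdot4^{B^2}\bar s. \tag{9}$$

Now $\Delta_t(\delta u)=\sum_la_ls_l\zeta^lu^l$, and the numbers $u_j=20Bc+j$ are consecutive integers below $B^{11}$. At these points the terms with $l\ge B$ total at most $3\bar s\zeta^BB^{11B}$ in absolute value. The terms with $l<B$ form a polynomial with some coefficient of modulus at least $\bar s\zeta^{B-1}/(2\,B!)$. By Lagrange interpolation, its coefficients are at most $B(1+B^{11})^{B-1}$ times its largest modulus at $u_0,\ldots,u_{B-1}$. Therefore

$$\|t\|:=\max_{j<B}|\Delta_t(x_{c,j})|\ge\tfrac12\bar s\,\zeta^{B-1}B^{-13B}.$$

A $B$th difference annihilates the polynomial part. Together with (9), this gives

$$\Big|\omega\ell_c(t)-\sum_j(-1)^{B-j}\binom Bj\Delta_t(x_{c,j})\Big|\le\big(8\omega N^34^{B^2}+3\cdot2^B\zeta^BB^{11B}\big)\bar s\le\tfrac12\|t\|.$$

The map $t\mapsto(\Delta_t(x_{c,j}))_{j<B}$ is thus invertible. In these coordinates the functional on the left has coefficients of absolute sum at most $\frac12$. Adding them to the signed binomial coefficients proves the claim. □

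### 5.3. *The construction.*

Every remaining element has a *level* $\Lambda$, equal to $e^{-P}$ or $e^{-P/4}$.

*Chains.* Chain $c$ consists of $B$ *links* of level $\Lambda=e^{-P}$. Link $j$ has interval $[x_{c,j-1},x_{c,j}]$, pins $\pm\frac13$, and end values $\Lambda$ and $\Lambda\lambda_{j-1}/\lambda_j$. Here the $\lambda_j$ come from Lemma 3, so $\lambda_{j-1}/\lambda_j\in[1/(3B),3B]$.

*Tests.* Put $\delta'=\delta e^{-P}$. A test starting at $x$ consists of a *gate* on $[x,x+\delta']$ and a *slack* element on $[x+\delta',x+2\delta']$. It is specified by a number $w_0$ and functions $\Phi,\Psi$. The gate has end values $\Lambda w_0$ and $\Lambda\Phi(w_0)$. The slack element has the single pin 0 and end values $\Lambda\Psi(0)$ and $\Lambda$. There are two kinds of test.

1. For each carrier $i$, a *range test* starts at $\frac32\cdot4^i$. It has level $e^{-P/4}$, gate pins $\{-\frac13,0\}$, and
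$$w_0=1,\qquad \Phi(w)=w^2/2,\qquad \Psi(\vartheta)=\beta^2N^2-\vartheta^2/2.$$

2. For each $c$ and each $b$ forbidden for $\ell_c$ there is an *exclusion test*. The tests of chain $c$ start at $x_{c,B}$, $x_{c,B}+20\delta'$, $x_{c,B}+40\delta'$, and so on. Each has level $e^{-P}$, gate pins $\{0,\frac13\}$, and
$$w_0=1+\beta\omega b,\qquad \Phi(w)=2\sqrt w,\qquad \Psi(\vartheta)=\big(\sqrt{w_0-\vartheta}-1\big)^2-(\beta\omega\rho)^2/8.$$

For both kinds,

$$\vartheta+\Phi(w_0-\vartheta)+\Psi(\vartheta)=\Phi(w_0)+\Psi(0). \tag{10}$$

By (F3), $\Psi(0)>0$ except in the one exclusion test with $b=0$. In that test we instead give the gate the end values $\Lambda/4$ and $\Lambda$, and the slack element the end values $\Lambda(1+\Psi(0))$ and $\Lambda$. We also introduce one *extra bump*, equal to $\frac34\Lambda\exp\{-2P(\xi+1)^2\}$ in the gate's coordinate. The totals at the first two endpoints are then still $\Lambda w_0$ and $\Lambda\{\Phi(w_0)+\Psi(0)\}$, and the gate's end values are still related by $\Phi$.

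Let $r$ be the number of elements, and let $f^*$ be the sum of their reference bumps and the extra bump. Let $X$ consist of all pins, together with the endpoints of all elements other than carriers. We call the latter *end nodes*. Both $r$ and $|X|$ are $O(QN^9)=e^{o(P)}$. The spacing of the nodes is as stated in Lemma 2. So is computability, since the $\lambda_j$ solve linear systems whose inverses have norm $e^{o(P)}$.

### 5.4. *Analysis.*

Let $\Lambda_x$ be the level of the adjoining elements if $x$ is an end node, and let $\Lambda_x=e^{-P/8}$ if $x$ is a pin. Every reference bump exceeds $2e^{-P/8}$ at its pins.

At a pin, the only *active* element is the one to which the pin belongs. At an end node, the active elements are those ending there and those of the *background*. The background consists of:

- all carriers, at the chain nodes $x_{c,j}$ with $j<B$;
- all carriers and the last link of chain $c$, at the exclusion tests of that chain;
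- carrier $i$, at the $i$th range test.

Call a family of bumps $e^{q_E}$, one for each element $E$, *admissible* if $|q_E-q_E^0|\le1$ at the pins of $E$, each carrier has $\tau_i\le8$, and each other bump is at most $B^2\Lambda$ at its two ends. The reference family is admissible.

**LEMMA 4.** *In an admissible family, the inactive bumps total at most $\eta\Lambda_x$ at each node $x$.*

PROOF. For an element other than a carrier, $q\ge\frac19\ln\Lambda-O(\ln B)$ at a pin, and $q\le\ln(B^2\Lambda)$ at both ends. Concavity gives

$$e^q\le B^2\Lambda^{(|\xi|+1)/2},\qquad |\xi|\ge1.$$

Pins of other elements have $|\xi|\ge1$. An end node at which the element is inactive either has the same level and $|\xi|\ge3$, or has $|\xi|\ge20$.

For a carrier, $q\le-P\xi^2+O(1)$ when $\frac12\le|\xi|\le1$. By concavity, $q\le-P+O(1)$ when $\xi\ge1$. Pins of other elements have $|\xi|\ge\frac12$. The only end nodes at which the carrier is inactive belong to other range tests, where $|\xi|\ge0.6$.

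In every case an inactive bump is at most $e^{-P/10}\Lambda_x$. There are $e^{o(P)}$ of them. □

The extra bump is at most $e^{-3P}$ at every node except its own mean. Hence $f^*(x)$ is within $2\eta\Lambda_x$ of the active reference sum, where the extra bump is counted at its mean. This proves Lemma 2(a). It also shows that, at end nodes, $f^*$ is at most $2.5\Lambda_x$ in range tests and $O(B\Lambda_x)$ elsewhere.

We next solve the approximate equations

$$\sum_{E\text{ active at }x}e^{q_E(x)}=f^*(x)+O(\eta\Lambda_x). \tag{11}$$

At the pins they imply (8). Say that a test *receives* $\vartheta$ if, at its three end nodes, the background exceeds its reference value by $\Lambda(\vartheta+O(\eta))$.

**LEMMA 5.** *Suppose that (11) holds at the pins of the elements concerned.*

(a) *If $\tau_i\le8$, the $i$th range test receives $\vartheta=e^{5\tau_i/32}-1$.*

(b) *Suppose that $\tau_i=\beta z_i$ with $|z_i|\le20N$ for all $i$. Then (11) at $x_{c,0},\ldots,x_{c,B-1}$ successively requires each link to have left end value $\Lambda(1+o(1))$. When these equations hold, the tests of chain $c$ receive a number $\vartheta=\beta\omega\{\ell_c(z)+o(\rho)\}$.*

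(c) *In either case, (11) at the three end nodes of a test successively requires the values*

$$\Lambda\{w_0-\vartheta+O(\eta)\},\qquad \Lambda\{\Psi(\vartheta)+O(\eta)\},\qquad \Lambda\{1-\vartheta+O(\eta)\}$$

*at the left end of the gate and at the two ends of the slack element.*

PROOF. (a) The test lies within $e^{-P}$ of $\xi_i=\frac12$, and $p(\frac12)=5/32$. Near this point $e^{\tau p}$ is Lipschitz, uniformly in $\tau\le8$. Apply (8).

(b) By (8), the carriers at $x_{c,j}$ exceed their reference sum by $\Lambda\{\Delta_\tau(x_{c,j})+O(\beta^2e^{o(P)})\}$. Let $\Lambda y_j$ be the excess at $x_{c,j}$ of the carriers together with link $j$, there being no link 0. By (11), the left end value of link $j+1$ must be $\Lambda(1-y_j+O(\eta))$. A link has $p(1)=1$, so its two end values change by the same factor, up to $1+O(\eta)$. As long as $|y_{j-1}|\le\frac12$, therefore,

$$\lambda_jy_j=\lambda_j\Delta_\tau(x_{c,j})-\lambda_{j-1}y_{j-1}+O(\beta^2e^{o(P)}).$$

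Induction gives $|y_j|\le\beta e^{o(P)}$ for all $j$. By Lemma 3,

$$y_B=\beta\omega\,\ell_c(z)+O(\beta^2e^{o(P)}).$$

The error is $o(\beta\omega\rho)$, because $\omega\rho=e^{-o(P)}$. All tests of the chain lie within $\delta e^{-P+o(P)}$ of $x_{c,B}$. Over that range, the background and its reference value vary by at most $\Lambda e^{-P+o(P)}$. So the tests receive $y_B$.

(c) The first and third values are immediate. By (8) and the choice of pins, a gate with left end value $\Lambda w$ has right end value $\Lambda\Phi(w)(1+O(\eta))$. The second value now follows from (10). □

PROOF OF LEMMA 2(b). Let a sum of at most $r$ bumps be within $e^{-3P}$ of $f^*$ on $X$. The set on which one of these bumps exceeds $3e^{-P/4}$ is an interval containing no end node. Pins of different elements are separated by end nodes, so this interval meets the pins of at most one element. At every pin, however, some bump exceeds $e^{-P/8}/r>3e^{-P/4}$. Hence there are exactly $r$ bumps, one for each element.

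At a pin the other bumps total at most $3re^{-P/4}$, so (11) holds there. At an end node each bump is at most $f^*+e^{-3P}$. Applied at the first node of the $i$th range test, this gives $5\tau_i/32\le\ln3$, and so $\tau_i\le8$. The family is therefore admissible, and Lemma 4 yields (11) at every node.

Bumps are positive, so Lemma 5(c) forces $\Psi(\vartheta)\ge-O(\eta)$. In the range tests this gives $|\vartheta|\le2\beta N$. Thus $z=\tau/\beta$ lies in $[-20N,20N]^B$, and Lemma 5(b) applies. If $|\ell_c(z)-b|\le\rho/2$ for a forbidden $b$, the corresponding test has

$$\Psi(\vartheta)\le\big(\tfrac1{16}-\tfrac18+o(1)\big)(\beta\omega\rho)^2.$$

This is impossible, since $(\beta\omega\rho)^2=e^{-P/50-o(P)}$ is much larger than $\eta$. By (F2), the formula is satisfiable. □

PROOF OF LEMMA 2(c). Let $z$ be a satisfying assignment. For $u\in\prod_{x\in X}[0,\eta\Lambda_x]$, consider the exact equations

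$$\sum_{E\text{ active at }x}e^{q_E(x)}=f^*(x)-u_x,\qquad x\in X.$$

We solve them successively. Determine each carrier from its pins and the condition $\tau_i=\beta z_i$. Determine the links, from left to right, and then the gates, from their pins and left ends. Finally, determine each slack element from its pin and both ends. Every node is used exactly once.

Each step prescribes three values of a quadratic, and it is possible if the required values of $e^q$ are positive. Lemma 5 shows that they are. Indeed, every test receives $\vartheta=o(1)$. In a range test, $\Psi(\vartheta)\ge\beta^2N^2/2$. In an exclusion test, (F1) gives $\Psi(\vartheta)\ge(\beta\omega\rho)^2/10$.

In their own coordinates, the resulting quadratics satisfy

$$q(0)=O(1),\qquad -2P\le q(\pm1)\le-P/5. \tag{12}$$

They are thus strictly concave. They form an admissible family depending continuously on $u$. Map $u$ to the vector of inactive totals of this family. By Lemma 4, the map sends the box into itself. At a fixed point, which exists by Brouwer's theorem, the full sum equals $f^*$ on $X$.

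The reference bumps also satisfy (12). All half-lengths of elements lie between $e^{-P-o(P)}$ and $4^B$, so (12) gives the stated bounds on heights, means and standard deviations. The extra bump obeys them too. □

## 6. From interpolation to densities.

Put

$$S=\lceil P\ln B\rceil,\qquad R=\lceil S\ln^2S\rceil,\qquad \varepsilon_0=\exp(-S\ln^4S).$$

Thus $P=o(S)$. Call a bump *narrow* if its variance is at most $2S$. The next lemma is what allows an exact count of components.

**LEMMA 6.** *Let $\mathscr N$ be a set of at most $e^{2S}$ integers, and let $C=\sum_{\nu\in\mathscr N}\phi(\cdot\,;\nu,S)$. For large $S$, every finite sum $f$ of bumps with $\|f-C\|_1\le\varepsilon_0$ contains at least $|\mathscr N|$ narrow bumps with means within $2R$ of $\mathscr N$.*

PROOF. Fix $\nu\in\mathscr N$. We first show that, if fewer than $9R$ narrow bumps have means in $[\nu-R,\nu+R]$, then one of them has its mean in $(\nu-\frac12,\nu+\frac12)$. Suppose that none does.

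Delete from $f$ and $C$ all terms with variance at most $S$ and mean farther than $R$ from $\nu$. Call the results $\bar f$ and $\bar C$, and put $F=\bar f-\bar C$. The total mass of $f$ is at most $2e^{2S}$, so

$$\int_{|x-\nu|\le R/2}|F|\le\varepsilon_0+3e^{2S-R^2/(8S)}\le\exp(-\tfrac19S\ln^4S). \tag{13}$$

At most $11R+1$ terms of $F$ have variance at most $S$. All its other terms are positive.

Choose $\theta\in[S^{-2},2S^{-2}]$ so that $t=S-\theta^2$ is not one of the variances, and form $F_t=\bar f_t-\bar C_t$ as in (5). Consider a normal density $h$ occurring in $\bar f_t$, with mean $\mu$ and standard deviation $\sigma$. For $x\in[\nu,\nu+3\theta]$, either $\sigma\ge1$ or $|x-\mu|\ge\frac14$. Writing $y=|x-\mu|/\sigma$, we thus have $1/\sigma\le\max(1,4y)$. It follows that $|h'|\le40Sh$ when $y^2\le10S$, and $|h'|\le e^{-4S}$ otherwise. Hence

$$|\bar f_t'|\le40S\bar f_t+1,$$

and $\bar f_t+1$ varies by a factor $1+o(1)$ on $[\nu,\nu+3\theta]$. In contrast, $\bar C_t\ge0.24/\theta$ on $[\nu,\nu+\theta]$ and $\bar C_t\le0.06/\theta$ on $[\nu+2\theta,\nu+3\theta]$. So $|F_t|>1$ throughout one of these two intervals, which we denote by $[b,b+\theta]$.

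Let $J=24R$ and $\kappa=\theta/(J+1)$, and put

$$u=2^{-J}\sum_{i=0}^J(-1)^i\binom Ji\mathbf 1_{[b+i\kappa,\,b+(i+1)\kappa)},\qquad U=u*\phi(\cdot\,;0,t).$$

Since $|u|\le1$, adding $u$ to $F_t$ changes no sign. Run the evolution (5) from a time just above $S$, when the measure is nonnegative, down to zero, adding $u$ at time $t$. There are at most $11R+1$ insertions. Consequently,

$$F+U\ \text{ has at most }22R+2\text{ sign changes}. \tag{14}$$

On the other hand, with $\phi$ denoting the standard normal density,

$$U(x)=2^{-J}(\kappa/\sqrt t)^{J+1}\,E\,\phi^{(J)}\big((x-b-V)/\sqrt t\big),$$

where $V\in[0,\theta]$ is a sum of $J+1$ independent uniform variables on $[0,\kappa]$. The monic Hermite polynomial $(-1)^J\phi^{(J)}/\phi$ has $J$ simple zeros. They lie in $[-2\sqrt J,2\sqrt J]$ and are at least $\pi/\sqrt{J+1/2}$ apart [Szegő (1975), Chapter VI]. So there are $J+1$ intervals of length $J^{-1/2}$ in $[-3\sqrt J,3\sqrt J]$, each at distance at least $J^{-1/2}$ from every zero, on which $\phi^{(J)}$ alternates in sign. On them its modulus is at least $J^{-J/2}e^{-5J}$.

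Since $\theta=o(\sqrt{t/J})$, the function $U$ alternates in sign on $J+1$ intervals within $R/2$ of $\nu$. On each of these,

$$\int|U|\ge\exp\{-O(J\ln S)\}=\exp\{-O(S\ln^3S)\}.$$

This exceeds the bound (13). Hence $F+U$ has at least $24R$ sign changes, contrary to (14). The first assertion is proved.

Now divide the line into blocks $[jR-\frac12,(j+1)R-\frac12)$. Call a block crowded if it contains the means of at least $3R$ narrow bumps. A crowded block and its two neighbors contain at most $3R$ points of $\mathscr N$. All points of $\mathscr N$ in or next to crowded blocks can therefore be matched with distinct narrow bumps in crowded blocks, within distance $2R$. Every other point has, by the first assertion, a narrow bump within distance less than $\frac12$, in its own uncrowded block. All the matched bumps are distinct. □

We now prove Lemma 1. That an evenly spaced comb reproduces smooth functions is a familiar consequence of Poisson summation, used for example by Moitra and Valiant (2010) and Liu, Li and Moitra (2022).

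PROOF OF LEMMA 1. Take $X,r,f^*$ from Lemma 2. Put $\Gamma=e^S$ and $\alpha=\varepsilon_0^3$, and write $f_\Gamma(x)=f(x/\Gamma)$. Let

$$\mathscr N=\{\nu\in\mathbb Z:\ |\nu|\le\Gamma e^{2P},\ \operatorname{dist}(\nu,\Gamma X)>S^2\}.$$

With $C$ as in Lemma 6, define

$$G=C+\alpha f^*_\Gamma,\qquad Z=\int G,\qquad k=|\mathscr N|+r.$$

Both $k$ and $Z$ are $e^{S+o(S)}$. Let $\varepsilon$ be a power of two within a factor two of $\alpha e^{-12P}/Z$. Then (7) holds.

Obtain $g$ from $G/Z$ by rounding its parameters to $S^3$ binary places, keeping the total weight equal to one. This changes the density by at most $e^{-S^2}$ in $L_1$, which is negligible in all the estimates required. The computation takes time $e^{O(S)}=2^{o(v)}$. The bounds on means and standard deviations follow from Lemma 2.

*Proof of* (ii). Let $f$ be a sum of $k+1-j$ bumps. After division by $Z$, it suffices to show that $H^2(G,f)\ge j\alpha e^{-11P}$. This is clear if $H^2(G,f)\ge\alpha e^{2S}$.

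Otherwise (3) gives $\|f-C\|_1\le\varepsilon_0$. By Lemma 6 we can remove from $f$ exactly $|\mathscr N|$ narrow bumps with means within $2R$ of $\mathscr N$. The remainder $f_1$ has $r+1-j$ terms. In particular, $j\le r+1\le e^P$.

Suppose that $H^2(G,f)\le\alpha e^{-10P}$, and let $W=\bigcup_{x\in X}[\Gamma x,\Gamma x+1]$. The comb $C$ and the removed bumps have mass at most $e^{-S^2}$ on $W$, and $\int_WG\le\alpha e^P$. By (3),

$$\int_W|f_1-\alpha f^*_\Gamma|\le\alpha e^{-4P}.$$

So for some $u\in[0,1]$ the errors at all the points $\Gamma x+u$ sum to at most $\alpha e^{-4P}$. The derivative of $f^*_\Gamma$ is bounded by $e^{-S+o(S)}$. Hence $x\mapsto f_1(\Gamma x+u)/\alpha$ is a sum of $r+1-j$ bumps within $e^{-3P}$ of $f^*$ on $X$. By Lemma 2(b), $j=1$ and the formula is satisfiable. In the cases covered by (ii) we therefore have $H^2(G,f)>\alpha e^{-10P}\ge j\alpha e^{-11P}$.

*Proof of* (i). Take $\tilde f$ from Lemma 2(c), and put $D=f^*_\Gamma-\tilde f_\Gamma$. All its terms have standard deviation $e^{S+o(S)}$. Let $D_S$ be as in (5), and define

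$$\tilde G=\sum_{\nu\in\mathscr N}\{1+\alpha D_S(\nu)\}\,\phi(\cdot\,;\nu,S)+\alpha\tilde f_\Gamma,\qquad \tilde g=\tilde G\Big/\int\tilde G.$$

The coefficients in braces are $1+o(1)$, so $\tilde g\in\mathscr F_k$.

For $\sigma^2\ge2S$, completing the square and applying Poisson summation gives, uniformly in $x$,

$$\sum_{\nu\in\mathbb Z}\phi(\nu;\mu,\sigma^2-S)\,\phi(x;\nu,S)=\phi(x;\mu,\sigma^2)\{1+O(e^{-\pi^2S})\}.$$

Thus

$$(G-\tilde G)/\alpha=\sum_{\nu\in\mathbb Z\setminus\mathscr N}D_S(\nu)\,\phi(\cdot\,;\nu,S)+\mathscr E,$$

where $\mathscr E$ has supremum norm and $L_1$ norm at most $e^{-7S}$.

The integers with $|\nu|>\Gamma e^{2P}$ have $\sum|D_S(\nu)|\le e^{-S^2}$. The other omitted integers lie within $S^2$ of $\Gamma X$, where $D$ vanishes. Since $|D'|$ and $|D_S-D|$ are at most $e^{-S+o(S)}$, these integers have $|D_S(\nu)|\le e^{-S+o(S)}$.

Let $W'$ be the set of points within $2S^2$ of $\Gamma X$. It has measure $e^{o(S)}$, and we obtain

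$$|G-\tilde G|\le\alpha e^{-S+o(S)}\ \text{ on }W',\qquad \int_{\mathbb R\setminus W'}|G-\tilde G|\le\alpha e^{-6S}.$$

By Lemma 2(a), $G\ge\alpha e^{-P}/2$ on $W'$. Therefore $\|G-\tilde G\|_1\le\alpha e^{-S+o(S)}$, and

$$H^2(G,\tilde G)\le\int_{W'}\frac{(G-\tilde G)^2}G+\int_{\mathbb R\setminus W'}|G-\tilde G|\le\alpha e^{-2S+o(S)}.$$

Normalization multiplies these bounds by at most $4/Z$. This gives the claims for $H^2$ and $L_1$.

Finally, let $s(x)=\operatorname{dist}(x,\mathscr N)$. Both $g$ and $\tilde g$ lie between $\phi(s(x);0,S)/(4Z)$ and 1, so $|\ln(g/\tilde g)|\le2S+s(x)^2$. The region $s(x)>2S^2$ lies beyond the ends of the comb. There the normal tails give $\int(g+\tilde g)(2S+s^2)\le e^{-S^2}$. Hence

$$\mathrm{KL}(g,\tilde g)\le\int(g-\tilde g)\ln(g/\tilde g)\le5S^4\|g-\tilde g\|_1+e^{-S^2}\le\varepsilon k^{-1+o(1)}.\qquad\square$$

## 7. Conclusions.

Under (ETH), there are families of univariate normal mixtures whose complexity is reliably determined by a sample but cannot be recovered from it in polynomial time. On the same families, fitting the true number of components at a nearly parametric Hellinger rate is intractable, although estimating the density at that rate is fast. The obstacle applies to every algorithm, whichever fitting criterion it uses.

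These are worst-case results over mixtures whose number of components grows, and they do not preclude fast estimators that are consistent at each fixed mixture. The construction also needs widely different variances.

Two questions remain open here. Theorem 2 fixes the sample size, while Corollary 1 allows any polynomial sample size but permits a small misspecification. We have not decided whether an exact $k$-component mixture can be fitted with $k$ components in polynomial time when an arbitrarily large polynomial sample is available. Nor have we located the boundary between the $k+k^{1-\gamma}$ components shown to be insufficient and the polylogarithmic multiple of $k$ that suffices for Liu, Li and Moitra (2022).
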